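# On the Complexity of Stochastic Central Finite-Difference Methods with Linearly Dependent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the choice of directions affects the sample complexity of stochastic central finite-difference methods. As in Bollapragada and Karamanli [1], the objective is nonconvex, the sample functions have Lipschitz gradients and Hessians, and each sample is used only for central differences about one point. Suppose that a method may use up to $N$ unit directions per sample, and that their Gram matrix must have least eigenvalue at least $\lambda\in[0,1]$. We show that the optimal number of function evaluations for reaching $\|\nabla F(x)\|^2\le\epsilon$ is $\tilde\Theta(d\epsilon^{-3/2}+\lambda d\epsilon^{-7/4})$ for every $N\ge3$, and $\tilde\Theta(d\epsilon^{-7/4})$ for $N\le2$. Thus three coplanar directions permit variance reduction, while no number of orthonormal directions does. The upper bounds have no logarithmic factors and hold for $d\ge3$. The lower bounds hold for $d\gtrsim\log^2(1/\epsilon)$.

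## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],\tag{1}$$
where $F$ is smooth and possibly nonconvex, and derivatives are unavailable. A central finite-difference method with common random numbers picks a center $x$, a radius $\nu$ and a set $T$ of directions. It then draws a fresh sample $\zeta$ and computes
$$D_\nu f(x,\zeta;u):=\frac{f(x+\nu u,\zeta)-f(x-\nu u,\zeta)}{2\nu},\qquad u\in T.\tag{2}$$

Bollapragada and Karamanli [1] analyze five choices of $T$: all coordinates (cFD), random coordinates (cRC), random orthonormal vectors (cRS), and independent spherical (cSS) or Gaussian (cGS) vectors. For each they prove a sample complexity of $\mathcal O(\epsilon^{-2})$. The three orthonormal choices have the best dependence on $d$ in their bounds.

We ask whether the geometry of $T$ can change the exponent of $\epsilon$, when a method may process the numbers (2) in any way. There is reason to expect that it cannot. Variance reduction normally evaluates one sample at two iterates, or uses its Hessian. Here a sample is attached to one center, and the Hessian at that center cancels from (2).

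Nevertheless, the exponent does change, and the least eigenvalue of the Gram matrix of $T$ governs it. A linear relation among the directions cancels the sample gradient from (2) and leaves a third-order quantity with little noise. We show that such quantities, taken at different centers and radii and with different samples, determine $\nabla F(y)-\nabla F(x)$ with noise proportional to $\|y-x\|$. We then prove that the resulting complexity is optimal, up to logarithmic factors, for every value of the eigenvalue.

The rest of this section covers related work and notation. Section 2 states the assumptions and the class of methods. Section 3 contains the convergence and complexity results, and Section 4 discusses their scope. One technical proof is deferred to Appendix A.

### 1.1 Literature Review

Ghadimi and Lan [3] proved the bound $\mathcal O(d\epsilon^{-2})$ for two-point methods. The framework of [1] builds on [2] and attains this bound by adaptive sampling. Comparisons of direction sets have mostly concerned the error of a single gradient estimate, and they favor well-conditioned or orthonormal sets [4, 5, 6]. Linearly dependent sets appear in deterministic gradient and Hessian formulas [7].

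With Lipschitz Hessians, $\tilde{\mathcal O}(\epsilon^{-7/4})$ stochastic gradients suffice when each sample is used at one point [8], and implicit gradient transport removes the logarithms [9]. Combined with cFD, this gives $\mathcal O(d\epsilon^{-7/4})$ evaluations, the best earlier bound that we know for the data (2). Zeroth-order SPIDER attains $\mathcal O(d\epsilon^{-3/2})$ [10, 11], but it uses each sample at two centers. The method of [12] reaches the same exponent with sample Hessian-vector products.

The lower bounds in [12, 13] concern derivative oracles and do not impose a uniform smoothness bound on every sample. The factor $d$ is known to be necessary for convex zeroth-order problems [14]. Joint lower bounds in dimension and accuracy for nonconvex problems with sample reuse are studied in [15, 16]. To our knowledge, no earlier result relates the exponent of $\epsilon$ to the directions.

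We borrow several tools:

- the smoothing identity of [17], and the use of symmetry and concentration to bound variances [18];
- randomized multilevel sums [19], and dyadic telescoping as in Marchaud's inequality;
- extrapolation over short distances [9], and binary-tree accumulation of gradient differences [20, 21].

Our hard instance uses the chain and soft-projection ideas of [22]. Gated hidden directions also appear in the finite-sum construction of Peng et al. used in [23], and recursive instances in low dimension appear in [24].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\log$ for the base-two logarithm. The positive constants $c$ and $C$ may change between occurrences. They depend only on the parameters $L,M,\Delta,\beta_1,\beta_2,p$ introduced below, and never on $d,N,\lambda$ or $\epsilon$. The notation $\tilde\Theta$ hides such constants and powers of $\log(1/\epsilon)$.

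## 2 Preliminaries

We use the assumptions of [1], together with a bound on the initial gap. Fix $L,M,\Delta,\beta_2>0$ and $\beta_1\ge0$. Let $d\ge3$ and $x_0=0$.

**Assumption 1.** Every $f(\cdot,\zeta)$ is twice continuously differentiable, with an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Moreover, $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** For all $x$, $\ \mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta_1\|\nabla F(x)\|^2+\beta_2$.

**Assumption 3.** A *call* specifies $(x,\nu,T)$. It returns the numbers (2) for one new sample $\zeta$, independent of the past, and costs $2|T|$ function evaluations.

A sample set $S_k$ in [1] corresponds to $|S_k|$ calls with the same $(x,\nu,T)$. We restrict the directions by an integer $N\ge1$ and a number $\lambda\in[0,1]$.

**Condition 1 (Direction Condition).** The set $T$ consists of at most $N$ unit vectors whose Gram matrix has least eigenvalue at least $\lambda$.

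An *$(N,\lambda)$-method* is any adaptive randomized algorithm that accesses $f$ only through calls satisfying Condition 1. The case $\lambda=1$ requires orthonormal directions, and the case $\lambda=0$ allows dependent ones. A single direction is always allowed. Our bounds are stated in terms of
$$\mu:=\begin{cases}1,&N\le2,\\ \lambda,&N\ge3.\end{cases}$$

We record four standard facts. First, for a fixed center $z$, radius $\nu$ and sample $\zeta$,
$$D_\nu f(z,\zeta;u)=u^T\nabla f(z,\zeta)+\omega(u),\tag{3}$$
where $\omega$ is odd and $(M\nu^2/2)$-Lipschitz on the unit ball. This follows from
$$\nabla\omega(u)=\tfrac12[\nabla f(z+\nu u,\zeta)+\nabla f(z-\nu u,\zeta)]-\nabla f(z,\zeta).$$
Second, Assumptions 1 and 2 give
$$\mathbb E\|\nabla f(z,\zeta)\|^2\le C(1+\|\nabla F(x)\|)^2\quad\text{whenever }\|z-x\|\le6.\tag{4}$$

Next, let $P$ be the orthogonal projection onto a subspace of dimension $n\ge2$. Let $e$ and $v$ be uniform on its unit sphere and unit ball, respectively. The divergence theorem gives
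$$n\,\mathbb E[D_\rho F(z;e)\,e]=\mathbb E[P\nabla F(z+\rho v)].\tag{5}$$
Finally, the Poincaré inequality on the sphere gives
$$\mathbb E[\varphi(e)^2]\le K^2/(n-1)\quad\text{for every odd $K$-Lipschitz function }\varphi.\tag{6}$$

The following definition measures how accurately a quantity can be estimated at constant cost.

**Definition 1.** A vector $q$ depending on $F$ has *noise level* $\eta>0$ at $x$ if an $(N,\lambda)$-method using at most six function evaluations returns, on every problem satisfying Assumptions 1 and 2, a vector $\hat q$ with
$$\mathbb E\hat q=q,\qquad \mathbb E\|\hat q\|^2\le d\,\eta^2(1+\|\nabla F(x)\|)^2.$$

Noise levels add under linear combinations. If $q_i$ has level $\eta_i$, then a finite sum $\sum_ic_iq_i$ has level $\eta=\sum_i|c_i|\eta_i$. To see this, choose one index $i$ with probability $p_i=|c_i|\eta_i/\eta$ and return $c_i\hat q_i/p_i$. This estimator is unbiased, and $\sum_ic_i^2\eta_i^2/p_i=\eta^2$.

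## 3 Theoretical Results

We first construct a method and prove that it converges. We then bound its cost and establish a matching lower bound. Assumptions 1–3 hold throughout.

### 3.1 Convergence Results

Fix a point $x$ and a unit vector $s$. Let $P$ project onto $s^\perp$, put $n=d-1$, and let $v$ be uniform on the unit ball of $s^\perp$. For $t\in\mathbb R$ and $\tau>0$, define the smoothed gradient
$$G_\tau(t):=\mathbb E\big[P\nabla F(x+ts+\sqrt\tau\,v)\big]+D_{\sqrt{3\tau}}F(x+ts;s)\,s.$$
By Taylor's theorem, each term is within $M\tau/2$ of the corresponding component of $\nabla F(x+ts)$. Hence
$$\|G_\tau(t)-\nabla F(x+ts)\|\le M\tau.\tag{7}$$

Let $(A_h\varphi)(t):=\frac12[\varphi(t+h)+\varphi(t-h)]$, and define the residual
$$R_{h,\tau}:=A_hG_\tau-G_{\tau+h^2}.$$
The first lemma shows that three nearly coplanar directions measure this residual with little noise.

**Lemma 1.** *Let $|t|\le3$ and $0<\tau\le4$. Then, at $x$:*

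1. *$G_\tau(t)$ has noise level $C$.*
2. *If $\tau/5\le h^2\le2\tau$, then $R_{h,\tau}(t)$ has noise level $C(\tau+\sqrt\mu)$.*

*Proof.* Put $z=x+ts$, and let $e$ be uniform on the unit sphere of $s^\perp$. For part 1, use two single-direction calls to form
$$nD_{\sqrt\tau}f(z,\zeta;e)\,e+D_{\sqrt{3\tau}}f(z,\zeta';s)\,s.$$
Its mean is $G_\tau(t)$ by (5). Its second moment is bounded as required by (3), (4) and (6).

If $\mu>1/200$, part 2 follows from part 1. Otherwise $N\ge3$ and $\mu=\lambda\le1/200$. Choose $\vartheta\in[0,\pi/2]$ with $\sin^2\vartheta=200\lambda$. Let $(e,e')$ be a uniformly rotated pair of unit vectors in $s^\perp$ at angle $\vartheta$.

To verify Condition 1, note that the Gram matrix of three unit vectors has trace three. The product of its two largest eigenvalues is therefore at most $9/4$. Since $\frac49\cdot\frac{200}{81}>1$, a Gram determinant of at least $\sin^2\vartheta/81$ suffices.

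We estimate the two components of $R_{h,\tau}(t)$ separately. Within a call, $D(u)$ denotes the answer for direction $u$.

*1. The component in $s^\perp$.* Set $\nu=\sqrt{\tau+h^2}$, $a=h/\nu$ and $b=\sqrt\tau/\nu$. Call at $z$ with radius $\nu$ and directions
$$e,\qquad u_+=be'+as,\qquad u_-=be'-as.$$
Here $a^2\in[1/6,2/3]$ and $a^2+b^2=1$, so the Gram determinant is $4a^2b^2\sin^2\vartheta\ge\frac59\sin^2\vartheta$. Return
$$\hat q=n\left[\frac{D(u_+)+D(u_-)}{2b}\,e'-D(e)\,e\right].$$
Regrouping four function values gives
$$\frac{D(u_+)+D(u_-)}{2b}=\tfrac12\left[D_{\sqrt\tau}f(z+hs,\zeta;e')+D_{\sqrt\tau}f(z-hs,\zeta;e')\right].$$
Thus $\mathbb E\hat q=PR_{h,\tau}(t)$ by (5). By (3),
$$\hat q=n(e'e'^T-ee^T)\nabla f(z,\zeta)+n\,\frac{\omega(be'+as)+\omega(be'-as)}{2b}\,e'-n\,\omega(e)\,e.$$

Rotational invariance and a trace computation give
$$\mathbb E[(e'e'^T-ee^T)^2]=\frac{2\sin^2\vartheta}{n}P.$$
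The first term of $\hat q$ therefore has second moment at most $400\,n\lambda\,\mathbb E\|\nabla f(z,\zeta)\|^2$. In the other two terms, the scalar that multiplies $ne'$ or $ne$ is an odd $(M\nu^2/2)$-Lipschitz function of $e'$ or $e$. By (6), each of these terms has second moment at most $nM^2\nu^4/2$. Since $\nu^2\le3\tau$, inequality (4) gives the claimed level.

*2. The component along $s$.* Set $\rho=\sqrt{3\tau-h^2}$. For $\ell\in\{h,2h\}$, define
$$\Gamma_\ell(t'):=\mathbb E[D_\ell F(x+t's+\rho e;s)].$$
Let $\nu=\sqrt{\ell^2+\rho^2}$, $a=\ell/\nu$ and $b=\rho/\nu$. Then $a^2\ge1/15$, $b^2\ge1/9$ and $\nu^2\le9\tau$. For $|t'|\le6$, call at $z'=x+t's$ with radius $\nu$ and directions
$$s,\qquad u_+=as+be,\qquad u_-=as-be'.$$
The Gram determinant is $b^4\sin^2\vartheta\ge\sin^2\vartheta/81$.

The laws of $e$ and $e'$ are symmetric, so $\mathbb ED(u_\pm)=a\Gamma_\ell(t')$. Hence the scalar
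$$Y=\frac{D(u_+)+D(u_-)}{2a}-D(s)$$
has mean $Z_\ell(t'):=\Gamma_\ell(t')-D_\nu F(z';s)$. By (3) and $\|e-e'\|^2\le2\sin^2\vartheta$,
$$|Y|\le C\big(\sqrt\lambda\,\|\nabla f(z',\zeta)\|+\tau\big).$$
So $Z_\ell(t')s$ has level $C(\tau+\sqrt\lambda)$.

For $\ell=h$ we have $\nu^2=3\tau$, and for $\ell=2h$ we have $\nu^2=3(\tau+h^2)$. Therefore
$$Z_h=\Gamma_h-s^TG_\tau,\qquad Z_{2h}=\Gamma_{2h}-s^TG_{\tau+h^2}.$$
Since $A_h\Gamma_h=\Gamma_{2h}$, we obtain $s^TR_{h,\tau}=Z_{2h}-A_hZ_h$. Adding the noise levels completes the proof. ∎

The residual mixes a change of position with a change of radius. The next lemma separates the two and recovers differences of gradients.

**Lemma 2.** *Let $\|y-x\|\le r$ and $r,\nu\in(0,1]$. There is a vector $q$ with*
$$\|q-(\nabla F(y)-\nabla F(x))\|\le3M\nu^2$$
*that has noise level $C\big(r+\sqrt\mu\,\log(1+r/\nu)\big)$ at $x$.*

*Proof.* The case $y=x$ is trivial, and the stated level increases with $r$. We may therefore assume $y=x+rs$ for a unit vector $s$.

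*1. Changing the radius.* The operator $2A_h^2-A_{2h}$ is the identity. Applying it to $G_\tau$ gives
$$G_\tau-2G_{\tau+2h^2}+G_{\tau+4h^2}=2A_hR_{h,\tau}+2R_{h,\tau+h^2}-R_{2h,\tau}.\tag{8}$$
Let $B_\tau:=G_{2\tau}-G_\tau$. Then
$$B_{2\tau}-2B_\tau=2(G_\tau-2G_{2\tau}+G_{3\tau})+(G_{2\tau}-2G_{3\tau}+G_{4\tau}).$$
Apply (8) to both brackets with $h^2=\tau/2$. In the six residuals that arise, the squared shift divided by the second index equals $\frac12,\frac13,2,\frac14,\frac15,1$. Lemma 1 thus shows that $(B_{2\tau}-2B_\tau)(t)$ has level $C(\tau+\sqrt\mu)$ for $\tau\le1$ and $t\in[0,2]$.

Let $k\ge0$ be least with $2^k\tau\ge1$. Then
$$B_\tau=2^{-k}B_{2^k\tau}-\sum_{i=0}^{k-1}2^{-i-1}\big(B_{2^{i+1}\tau}-2B_{2^i\tau}\big).$$
The first term has level $C\tau$ by part 1 of Lemma 1. Consequently $B_\tau(t)$ has level
$$C\big(\tau\log(2/\tau)+\sqrt\mu\big),\qquad \tau\le1,\ t\in[0,2].\tag{9}$$

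*2. Second differences.* Suppose $r\ge\nu$. Choose $\nu'\in(\nu/2,\nu]$ so that $r/\nu'$ is a power of two, and put $\bar G:=G_{\nu'^2}$. For $h=2^ir<1$ with $i\ge0$,
$$(A_h-I)\bar G=R_{h,h^2}+B_{h^2}-(A_h-I)(G_{h^2}-\bar G).$$
The difference $G_{h^2}-\bar G$ is the sum of the $2\log(h/\nu')$ terms $B_\tau$ with $\tau=h^2/2,\,h^2/4,\dots,\nu'^2$. By Lemma 1 and (9), $[(A_h-I)\bar G](h)$ has level
$$C\big(h^2\log(2/h)+\sqrt\mu\,\log(2h/\nu)\big).\tag{10}$$

*3. First differences.* Put $h_i=2^ir$, and now let $k\ge0$ be least with $h_k\ge1$. Then
$$q:=\bar G(r)-\bar G(0)=2^{-k}\big(\bar G(h_k)-\bar G(0)\big)-\sum_{i=0}^{k-1}2^{-i}\,[(A_{h_i}-I)\bar G](h_i).$$
By part 1 of Lemma 1 and (10), $q$ has level
$$Cr+C\sum_{i=0}^{k-1}\Big(r\,h_i\log\frac2{h_i}+2^{-i}\sqrt\mu\,\Big(i+\log\frac{2r}\nu\Big)\Big)\le C\Big(r+\sqrt\mu\,\log\Big(1+\frac r\nu\Big)\Big).$$
By (7), $q$ is within $2M\nu^2$ of $\nabla F(y)-\nabla F(x)$.

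*4. Short distances.* If $r<\nu$, take the vector just constructed for the points $x$ and $x+\nu s$, and multiply it by $r/\nu$. The result has level $C(r+\sqrt\mu\,r/\nu)$, and $r/\nu\le\log(1+r/\nu)$. Comparing both gradient differences with $r\nabla^2F(x)s$ bounds its error by
$$2M\nu^2+\tfrac12Mr\nu+\tfrac12Mr^2\le3M\nu^2.\qquad∎$$

For $\mu=0$, the second moment in Lemma 2 is of order $d\|y-x\|^2$. This is the order obtained by evaluating one sample at both $x$ and $y$ along a random direction.

We now define the method. Given $0<\delta\le\min\{1,L\}$, choose an integer $J\ge0$ with $\alpha:=2^{-J}\in(\delta/(2L),\delta/L]$. For $0\le j<J$, set
$$r_j=2^j\alpha,\qquad \pi_j=\min\Big\{\frac{r_j}{\sqrt\delta},\frac{\sqrt\delta}{r_j}\Big\},\qquad \nu_j=\sqrt\delta\,\pi_j^{1/8},$$
$$n_j=\left\lceil\frac{d\,\big(r_j+\sqrt\mu\,\log(1+r_j/\nu_j)\big)^2}{\delta^2\,\big(r_j^{1/2}+\pi_j^{1/2}\big)}\right\rceil.$$
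Comparison with geometric series gives
$$\sum_j\big(r_j^{1/2}+\pi_j^{1/4}\big)\le C.\tag{11}$$

The iteration is
$$x_{k+1}=x_k-\alpha\,g_k/\|g_k\|,\tag{12}$$
with a zero step if $g_k=0$. The vector $g_k$ is formed as follows.

- If $2^J$ divides $k$, then $g_k$ averages $\lceil d/\delta^2\rceil$ independent estimates of $G_\delta(0)$ from Lemma 1, with $x=x_k$ and any $s$. We call this a restart.
- Otherwise, let $2^j$ be the largest power of two dividing $k$. Then $g_k$ equals $g_{k-2^j}$ plus the average of $n_j$ independent estimates from Lemma 2, with $(x,y,r,\nu)=(x_{k-2^j},x_k,r_j,\nu_j)$.

**Theorem 1 (Sublinear Convergence).** *If $\delta\le c$, then for every $K\ge1$ the iterates (12) satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|\le\frac{4L\Delta}{\delta K}+C\delta.$$

*Proof.* Let $k_0\le k$ be the last restart. The iterates $x_{k_0},\dots,x_k$ lie within distance one of $x_{k_0}$, so their gradient norms differ from $\|\nabla F(x_{k_0})\|$ by at most $L$.

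Unrolling the recursion writes $g_k-\nabla F(x_k)$ as the restart error plus at most one estimation error for each index $j$. By (7), Lemma 2 and (11), the conditional biases of these errors have total norm at most
$$M\delta+3M\sum_j\nu_j^2\le C\delta.$$
The centered errors are martingale differences. Conditionally on the history before iteration $k_0$, their sum has second moment at most
$$C\delta^2(1+\|\nabla F(x_{k_0})\|)^2\Big(1+\sum_j\big(r_j^{1/2}+\pi_j^{1/2}\big)\Big).$$
Using (11) and Jensen's inequality, we obtain a constant $C_1$ with
$$\mathbb E\|g_k-\nabla F(x_k)\|\le C_1\delta\,\big(1+\mathbb E\|\nabla F(x_k)\|\big).$$

Smoothness of $F$ gives
$$F(x_{k+1})\le F(x_k)-\alpha\|\nabla F(x_k)\|+2\alpha\|g_k-\nabla F(x_k)\|+\tfrac12L\alpha^2.$$
If $C_1\delta\le1/4$, it follows that
$$\tfrac\alpha2\,\mathbb E\|\nabla F(x_k)\|\le\mathbb E[F(x_k)-F(x_{k+1})]+C\alpha\delta.$$
Summing over $k$ and using $\alpha>\delta/(2L)$ proves the claim. ∎

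The rate in Theorem 1 is the same for all $N$ and $\lambda$. The directions affect the bounds only through the sample sizes $n_j$.

### 3.2 Complexity Results

We use the accuracy measure of [1], with a fixed $p\in(0,1/2]$.

**Definition 2.** A random point $\hat x$ is an *$\epsilon$-accurate solution* if $\|\nabla F(\hat x)\|^2\le\epsilon$ with probability at least $1-p$. Let $W_\epsilon(N,\lambda)$ be the least evaluation budget within which some $(N,\lambda)$-method returns such a point on every problem satisfying Assumptions 1 and 2.

**Theorem 2 (Upper Bound).** *For all $d\ge3$, $N\ge1$, $\lambda\in[0,1]$ and $\epsilon\in(0,1]$,*
$$W_\epsilon(N,\lambda)\le C\,d\,\big(\epsilon^{-3/2}+\mu\,\epsilon^{-7/4}\big).$$

*Proof.* Take $\delta=c\sqrt\epsilon$ and $K=\lceil\delta^{-2}\rceil$, and return one of $x_0,\dots,x_{K-1}$ uniformly at random. For small enough $c$, this point is $\epsilon$-accurate by Theorem 1 and Markov's inequality.

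There are at most $1+K\alpha$ restarts, with total cost at most $Cd\delta^{-3}$. For the other iterations, we claim that
$$\log^2(1+r_j/\nu_j)\le C\,r_j\,\delta^{-1/2}\pi_j^{3/4}.$$
If $r_j\le\sqrt\delta$, then $r_j/\nu_j=\pi_j^{7/8}$ and the right side is $C\pi_j^{7/4}$. Otherwise $r_j/\nu_j=\pi_j^{-9/8}$ and the right side is $C\pi_j^{-1/4}$. The claim holds in both cases.

Index $j$ is used at most $K2^{-j}=K\alpha/r_j$ times. By (11), these iterations cost at most
$$6K\sum_j2^{-j}n_j\le12K+\frac{CKd}{\delta}\sum_j\Big(r_j^{1/2}+\frac{\mu}{\sqrt\delta}\,\pi_j^{1/4}\Big)\le Cd\,\big(\delta^{-3}+\mu\delta^{-7/2}\big).\qquad∎$$

For the lower bound, we construct a function with many hidden vectors that must be learned one after another. The vectors share coordinates, so each can have dimension nearly $d$.

Take a complete binary tree of height $H\ge1$, and write $|v|$ for the height of a node $v$. Order the nodes by $\prec$ in post-order: left subtree, right subtree, parent. Let $v^-$ be the immediate predecessor of $v$.

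Choose $2H+1$ disjoint coordinate blocks of size $m=\lfloor d/(2H+1)\rfloor$. One block serves the root. At each lower height, one block serves all left children and another serves all right children. Write $x_{[v]}$ for the block of $v$. Given *keys* $w_v\in\mathbb R^m$, define
$$\varrho(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad z_v(x)=w_v^T\varrho\big(2^{-|v|}x_{[v]}\big).$$
We say that $x$ *hits* $v$ if $z_v(x)>1/8$.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. The *gates* of $v$ are $\phi_v=\phi(z_v)$ and $\psi_v=\phi(z_v-1/8)$. For a leaf, set $Q_v=z_v+2$. For a node with left child $l$ and right child $r$, set
$$Q_v=\phi_v\Big[2^{|v|}(4|v|+z_v+2)\Big]+(1-\phi_v)\Big[Q_l+\psi_l\big(Q_r+\psi_r2^{|v|}(z_v+2)\big)\Big].\tag{13}$$
Let $x^{(i)}$ be the $i$th block and $j_i$ its height. With $\kappa=1/(128H)$, define
$$\bar F(x)=-Q_{\rm root}(x)+\kappa\sum_i\sqrt{4^{j_i}+\|x^{(i)}\|^2}.$$

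For a leaf $v$, also define
$$\tilde\Psi_v(x)=\varrho(x_{[v]})\prod_b\psi_b,\qquad \Psi_v(x)=\tilde\Psi_v(x)\prod_a(1-\phi_a).$$
Here $b$ ranges over the left siblings of $v$ and of its ancestors, and $a$ ranges over the proper ancestors of $v$.

The *$v$-truncation* of any of these functions replaces the gates of all nodes $u\succeq v$ by zero. It agrees with the original function at every point that hits no $u\succeq v$.

**Lemma 3.** *If all keys have norm in $[3/4,2]$, then the following hold with an absolute constant $C$.*

1. *$\bar F(0)-\inf\bar F\le4(H+1)2^H$, and the second and third derivatives of $\bar F$ have norm at most $C$.*
2. *If $x$ does not hit the root, then $\|\nabla\bar F(x)\|\ge2^{-10}/H$.*
3. *The first three derivatives of each $\Psi_v$ have norm at most $C$. At each point, all but at most two of the $\Psi_v$ vanish together with their derivatives.*

*For arbitrary keys and any leaf $v$, we also have the following.*

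4. *The $v$-truncation of $\bar F$ equals $\bar F_v-w_v^T\tilde\Psi_v$ for a function $\bar F_v$, and that of $\Psi_v$ equals $\tilde\Psi_v$. The function $\bar F_v$ and the $v$-truncations of all $\Psi_u$ depend only on keys preceding $v$. If these keys have norm at most $2$, then $\tilde\Psi_v$ is $C$-Lipschitz. Unless $v$ is the first leaf, $\tilde\Psi_v$ vanishes at points that do not hit $v^-$.*

The proof is in Appendix A.

**Theorem 3 (Lower Bound).** *If $\epsilon\le c$ and $d\ge C\log^2(1/\epsilon)$, then for all $N\ge1$ and $\lambda\in[0,1]$,*
$$W_\epsilon(N,\lambda)\ge\frac{c\,d\,\big(\epsilon^{-3/2}+\mu\,\epsilon^{-7/4}\big)}{\log^7(1/\epsilon)}.$$

*Proof.* *1. The instances.* We use one family for each term:
$$\text{(A)}\quad\bar f(x,\zeta)=\bar F(x)+\sigma\,\xi^Tx,\qquad \xi\sim\mathcal N(0,I_d/d);$$
$$\text{(B)}\quad\bar f(x,\zeta)=\bar F(x)+\sigma\sum_{v\text{ leaf}}\mathbf 1\{\|\xi_v\|\le2\}\,\xi_v^T\Psi_v(x),\qquad\xi_v\sim\mathcal N(0,I_m/m)\text{ independent}.$$
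Family (A) is needed only when $\mu>0$. Put $\mu'=\mu$ in (A) and $\mu'=1$ in (B).

Set $f(x,\zeta)=\gamma\ell\,\bar f(x/\ell,\zeta)$, where
$$\gamma=2^{11}H\sqrt\epsilon,\qquad\sigma=\frac{c_1}{\gamma},\qquad\ell=\begin{cases}\sqrt\gamma/c_1&\text{in (A)},\\1&\text{in (B)}.\end{cases}$$
Let $H$ be the largest integer with $4(H+1)2^H\gamma\ell\le\Delta$. Then $H=\Theta(\log(1/\epsilon))$ and $2^H\ge c/(H\gamma\ell)$.

Let $\mathcal G$ be the event that all keys have norm in $[3/4,2]$. Choose $c_1$ small, and then $\epsilon$ small. On $\mathcal G$, parts 1 and 3 of Lemma 3 show that Assumptions 1 and 2 hold, even with $\beta_1=0$. By part 2, if $\|\nabla F(x)\|^2\le\epsilon$, then $x/\ell$ hits the root. Rescaling preserves Condition 1, so we work with $\bar f$ from now on.

Put $n_*=c_2\mu'\sigma^2m^2/d$ for a small absolute constant $c_2$. We show that no budget $W\le2^Hn_*$ suffices. This proves the theorem, because
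$$2^Hn_*\ge\frac{c\,\mu'd}{H^3\gamma^3\ell}\ge\begin{cases}c\,\mu\,d\,\epsilon^{-7/4}H^{-13/2}&\text{in (A)},\\ c\,d\,\epsilon^{-3/2}H^{-6}&\text{in (B)}.\end{cases}$$

Draw the keys independently from $\mathcal N(0,I_m/m)$, and fix the internal randomness of the method. Since $W\le Cd\epsilon^{-2}$, the hypothesis on $d$ lets us assume that
$$\ln\big(2^{H+1}(W+1)\big)\le c_3m\tag{14}$$
for as small an absolute constant $c_3$ as we wish. Gaussian concentration then gives $\mathbb P(\mathcal G)\ge0.9$. In (B), it also shows that all indicators in all samples equal one with probability at least $0.9$. We therefore analyze (B) without the indicators and add $0.1$ to the success probability at the end.

*2. Stages.* The points of a call are $x\pm\nu u$ for $u\in T$. Treat the output as a final, unanswered call with one point. For a leaf $v$, define two times:

- $t_v^-$ is the first call with a point that hits $v^-$ (for the first leaf, it is the first call);
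- $t_v^+$ is the first call with a point that hits some $u\succeq v$.

*Stage $v$* consists of the calls with index in $[t_v^-,t_v^+)$, and it may be empty. Stages are disjoint, since $v\prec v'$ implies $t_{v'}^-\ge t_v^+$. Call stage $v$ *short* if $t_v^+<\infty$ and its calls use at most $n_*$ directions in total. We will prove that
$$\mathbb P(\mathcal G\text{ and stage $v$ is short})\le0.1.\tag{15}$$

Consider a simulated run, with the same keys and samples, in which calls are answered by the $v$-truncation of $\bar f$. Stop when the method produces its output, or when it submits a call that would raise the number of directions used from time $t_v^-$ onward above $n_*$. That call is not answered.

Let $\mathcal X$ be the list of all submitted points, so that $|\mathcal X|\le W+1$. The real and simulated answers agree until some $u\succeq v$ is hit. Thus, if stage $v$ is short, some point of $\mathcal X$ hits a node $u\succeq v$.

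*3. Information per direction.* Condition on the keys preceding $v$, assumed to have norm at most $2$. In (B), also condition on the vectors $\xi_u$, $u\ne v$, of all samples.

By part 4 of Lemma 3, a simulated call with $k$ directions returns a known vector, minus $Uw_v$, plus independent centered Gaussian noise with some covariance $\Sigma$. The rows of $U$ are the vectors $D_\nu\tilde\Psi_v(x;u)$ for $u\in T$. They have norm at most $C$, and they vanish before time $t_v^-$. We claim that the range of $U$ lies in that of $\Sigma$, and that
$$\operatorname{tr}(\Sigma^+UU^T)\le\frac{Cdk}{\mu'\sigma^2},\tag{16}$$
where $\Sigma^+$ is the pseudoinverse and $C$ is absolute. There are three cases.

- In (A) with $N\ge3$, $\Sigma$ is $\sigma^2/d$ times the Gram matrix. So $\Sigma\succeq(\lambda\sigma^2/d)I$, and (16) follows.
- In (A) with $N\le2$, the case $k=1$ is immediate. For $k=2$, pass to the sum and difference of the answers. The vectors $u_1+u_2$ and $u_1-u_2$ are orthogonal, so the two noises are independent, with variances $\sigma^2\|u_1\pm u_2\|^2/d$. The map $u\mapsto D_\nu\tilde\Psi_v(x;u)$ is odd and $C$-Lipschitz, so the corresponding rows have norms at most $C\|u_1\pm u_2\|$. This gives (16) with $\mu'=1$.
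- In (B), $\Sigma=(\sigma^2/m)UU^T$, and the trace is at most $mk/\sigma^2$.

Given the past answers, $w_v$ is Gaussian with covariance at most $I_m/m$. Hence the conditional mutual information between $w_v$ and the next answer is at most
$$\tfrac12\ln\det\big(I+m^{-1}U^T\Sigma^+U\big)\le\frac{\operatorname{tr}(\Sigma^+UU^T)}{2m}.$$
By the chain rule and (16), for $c_2$ small enough,
$$I(w_v;\mathcal X)\le\frac{Cdn_*}{m\mu'\sigma^2}=Cc_2m\le10^{-4}m.$$

*4. Conclusion.* A point independent of $w_u$ hits $u$ with probability at most $e^{-m/128}$. The keys after $v$ are independent of $\mathcal X$. By (14), some point of $\mathcal X$ hits a node after $v$ with probability at most $0.05$.

For $v$ itself, we apply data processing to the indicator of a hit, comparing the joint law of $(w_v,\mathcal X)$ with the product of its marginals. Together with (14), this gives
$$\mathbb P(\text{some point of $\mathcal X$ hits }v)\le\frac{I(w_v;\mathcal X)+\ln2}{m/128-\ln(W+1)}\le0.05.$$
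This proves (15).

If the output hits the root, then every $t_v^+$ is finite. The method uses at most $W/2\le2^{H-1}n_*$ directions, so at least half of the $2^H$ stages are then short. By (15) and Markov's inequality, this occurs together with $\mathcal G$ with probability at most $0.2$. After restoring the indicators in (B), the bound is $0.3$.

A method that succeeds with probability at least $1/2$ on every admissible problem would make this probability at least $\mathbb P(\mathcal G)/2\ge0.45$, a contradiction. ∎

Table 1 summarizes Theorems 2 and 3.

**Table 1.** Optimal sample complexity for $d\ge C\log^2(1/\epsilon)$, up to factors of $\log(1/\epsilon)$.

| Directions allowed per sample | $W_\epsilon$ |
|---|---|
| One or two, at any angle | $d\,\epsilon^{-7/4}$ |
| Any number, orthonormal | $d\,\epsilon^{-7/4}$ |
| $N\ge3$ and $\epsilon^{1/4}\le\lambda\le1$ | $\lambda\,d\,\epsilon^{-7/4}$ |
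| $N\ge3$ and $0\le\lambda\le\epsilon^{1/4}$ | $d\,\epsilon^{-3/2}$ |

The lower bound in the second row applies to every algorithm built from the cFD, cRC or cRS estimators, however it chooses centers, radii and sample sizes from its observations. Such an algorithm may spend $2d$ evaluations on each sample. It is still slower, by a factor of about $\epsilon^{-1/4}$, than the method (12) with coplanar triples, which spends at most six. The last row shows that exact dependence is not required.

## 4 Final Remarks

We determined the optimal sample complexity of methods that observe central differences along unit directions about one center per sample. Once three directions are available, their number does not affect the rate, and the least permitted Gram eigenvalue determines it. Requiring well-conditioned directions, as is natural for a single gradient estimate, excludes the cancellation that gives the faster rate.

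The results have three limitations. First, the method varies the radius between calls, from order $\epsilon^{9/32}$ to order one, whereas [1] uses a single radius. We have not determined the optimal complexity for a single radius. Second, Condition 1 does not cover directions of unequal length, such as those of cGS. Third, we have not optimized the constants or tested the method numerically.

## Appendix A: Proof of Lemma 3

*Part 1.* Since $|z_v|\le2$, induction gives $0\le Q_v\le4(|v|+1)2^{|v|}$. It also shows that the first bracket in (13) is at least the second. Hence $Q_v$ is nondecreasing in every variable $z_u$. The sum in the definition of $\bar F$ is minimized at zero, which proves the bound on the gap.

The first three derivatives of $\varrho$ are bounded independently of the dimension. So for $1\le k\le3$, the $k$th derivatives of $z_v$, $\phi_v$ and $\psi_v$ have norm at most $C2^{-k|v|}$. Let $K_k(j)$ be the supremum of $\|\nabla^kQ_v\|$ over all points and all nodes of height $j$. It is bounded by an absolute constant for $j\le1$.

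For $j\ge2$, only one child contributes recursively at any point:

- If $z_l\le1/4$, then $\psi_l$ vanishes with all its derivatives, and $Q_r$ drops out of (13).
- If $z_l\ge1/4$, then $Q_l$ has the same value and derivatives as $2^{|l|}(4|l|+z_l+2)$.

In both cases the remaining child is multiplied by a factor in $[0,1]$. The product rule gives
$$K_k(j)\le K_k(j-1)+C\sum_{1\le i<k}2^{-(k-i)j}K_i(j-1)+Cj\,2^{(1-k)j}.$$
Thus $K_1(j)\le C(j+1)^2$, and then $K_2(j)\le C$ and $K_3(j)\le C$. The sum in the definition of $\bar F$ is separable over blocks, so its second and third derivatives are bounded as well.

*Part 2.* We walk down from the root through nodes with $z_v<3/8$. We stop at $v$ if it is a leaf, if $\phi_v\ge1/(2H)$, or if both of its children have $z\ge3/8$. Otherwise we move to the left child if $z_l<3/8$, and to the right child if not. Let $u$ be the final node.

At each move, the chosen child's function has coefficient $1-\phi_v\ge1-1/(2H)$ in (13). At the final node, $\partial Q_u/\partial z_u\ge2^{|u|}/(2H)$. By monotonicity,
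$$\frac{\partial Q_{\rm root}}{\partial z_u}\ge\Big(1-\frac1{2H}\Big)^H\frac{2^{|u|}}{2H}\ge\frac{2^{|u|}}{4H}.$$

Let $u'\ne u$ use the same block as $u$. Then $u$ and $u'$ are proper descendants of siblings $a$ and $a'$, respectively.

- If $a$ is a left child, then $\phi_a<1$, because the walk did not stop at $a$. So $\psi_a=0$.
- If $a$ is a right child, then $z_{a'}\ge3/8$. So $\phi_{a'}=1$.

In both cases $\partial Q_{\rm root}/\partial z_{u'}=0$.

Write $w=w_u$, $y=\varrho(2^{-|u|}x_{[u]})$ and $z=w^Ty<3/8$. The Jacobian of $\varrho$ at $2^{-|u|}x_{[u]}$ is $\sqrt{1-\|y\|^2}\,(I-yy^T)$. So the gradient of $\bar F$ in this block is
$$g=\kappa y-\theta(w-zy)\quad\text{for some }\theta\ge\frac{\sqrt{1-\|y\|^2}}{4H}.$$
We distinguish three cases.

- If $\|y\|^2\le3/4$, then $\theta\ge1/(8H)$ and $\|w-zy\|\ge\|w\|/4\ge3/16$. So $\|g\|\ge3\kappa-\kappa=2\kappa$.
- If $\|y\|^2>3/4$ and $z\le0$, then $\|g\|\ge g^Ty=\kappa\|y\|^2-\theta z(1-\|y\|^2)\ge3\kappa/4$.
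- If $\|y\|^2>3/4$ and $0<z<3/8$, then
$$3\|g\|\ge g^T(y-w)=\kappa(\|y\|^2-z)+\theta\big(\|w\|^2-z^2-z(1-\|y\|^2)\big)\ge\frac{3\kappa}8.$$

In all cases $\|g\|\ge\kappa/8=2^{-10}/H$.

*Part 3.* The scalar factors of $\Psi_v$ lie in $[0,1]$, and there are at most two at each height $j$. Their $k$th derivatives have norm at most $C2^{-kj}$. The product rule and geometric summation give the derivative bounds.

Two distinct leaves that are not siblings are proper descendants of siblings $l$ and $r$. The function $\Psi$ of one leaf contains the factor $1-\phi_l$, and that of the other contains $\psi_l$. At every point, one of these factors vanishes with all its derivatives. So only one pair of sibling leaves can contribute.

*Part 4.* Outside the gates, the variable $z_u$ enters $Q_{\rm root}$ linearly. We track these occurrences.

- For an internal node $u$, they are multiplied by $\phi_u$ or by the gate $\psi$ of its right child, which is $u^-$.
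- For a leaf $u$, the coefficient is the scalar factor of $\Psi_u$. Unless $u$ is the first leaf, this factor contains $\psi_{u^-}$, because $u^-$ is the left sibling of $u$ or of one of its ancestors.

If $u\succ v$, then $u^-\succeq v$, so the $v$-truncation removes $z_u$ entirely.

The proper ancestors of $v$ follow $v$, and the left siblings appearing in $\tilde\Psi_v$ precede it. Hence the truncation of $\Psi_v$ is $\tilde\Psi_v$, and the only remaining dependence of $Q_{\rm root}$ on $w_v$ is the term $w_v^T\tilde\Psi_v$. Every surviving gate belongs to a node preceding $v$. The Lipschitz bound follows as in part 3, and the factor $\psi_{v^-}$ gives the last statement. ∎
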